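# $\mathcal N$-WL: A SHARP HIERARCHY THEOREM FOR NEIGHBOURHOOD COLOUR REFINEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Neighbourhood Weisfeiler-Lehman ($\mathcal N$-WL) hierarchy measures Graph Neural Networks (GNNs) by the order $t$ of the subgraphs they aggregate and the radius $d$ within which they find them. Wang et al. (2023) showed that raising either parameter, with the other fixed, increases expressivity. We determine everything that the hierarchy can do on a single pair of graphs: every nonempty upward closed set of parameters is exactly the set of levels distinguishing some pair. For the set with least element $(t,d)$, our graphs have $t+3d+O(t/\log t)$ nodes. This is optimal up to a constant factor, and asymptotically optimal when $d=o(t)$. We also classify all joint behaviours of $\mathcal N$-WL and $k$-WL, and show that each connected subgraph type of order $t$ is indispensable at every radius.

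## 1 INTRODUCTION

Isomorphism tests provide the usual scale on which GNNs are compared. Besides the classical $k$-WL tests, this scale includes the tests $\mathcal N(t,d)$-WL of Wang et al. (2023). These recolour a node using the coloured induced subgraphs of order up to $t$ in its $d$-hop neighbourhood. The hierarchy theorem of Wang et al. (their Theorems 3.2 and 3.3) says that each increase of $t$ or $d$ separates a new pair of graphs.

However, strictness along each axis says little about how the parameters interact. It does not tell us whether a pair can require a large order and a large radius simultaneously, or at what rate one can be exchanged for the other. Nor does it identify the graph size at which a level starts to matter. This leads to our question: *which sets of levels can distinguish one pair of graphs, and how small can that pair be?*

We show that monotonicity is the only restriction. The construction has two components. A *lock* stores a bit which is invisible below order $t$ at every radius, and it has only $(1+o(1))t$ nodes. A *relay* tells the algorithm how to read that bit, and it is unreadable below radius $d$ at every order. Combining locks and relays produces any prescribed trade-off. Table 1 compares the results.

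**Table 1:** Comparison with the original hierarchy theorem.

| | Wang et al. (2023) | This paper |
|---|---|---|
| Behaviour prescribed on one pair | one step in $t$ or in $d$ | all levels at once |
| Nodes used to separate orders $t-1$ and $t$ (fixed $d$) | $3t+O(1)$ | $t+O(t/\log t)$; at least $t$ are needed |
| Nodes used to separate radii $d-1$ and $d$ (fixed $t$) | $4d+O(1)$ | $3d+O(1)$ |
| Connected types of order $t$ | sufficient, with smaller types | each one necessary |
| Relation to $k$-WL | comparisons with 1-WL and 3-WL | complete classification |

**Contributions.**

- We realise every monotone pattern of success and failure of $\mathcal N$-WL on one pair of connected graphs (Theorem 3.1).
- We determine asymptotically the least size at which consecutive orders differ (Corollary 3.2).
- We refine each step in $t$ into one strict step per connected graph of order $t$ (Theorem 3.3).
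- We determine which behaviours of $\mathcal N$-WL and $k$-WL can occur together (Theorem 3.4).

## 2 RELATED WORK

Several works compare local extensions of colour refinement. Papp & Wattenhofer (2022) give pairwise separations between subgraph counts, neighbourhood types, markings and $k$-WL. Barceló et al. (2021) compare homomorphism features with $k$-WL through treewidth, and Feng et al. (2022) bound multi-hop message passing by 3-WL. Luo & Virtema (2026) give a logic for aggregation over general templates. Our aim is to prescribe the outcome of all levels simultaneously, on graphs of nearly minimum size.

The closest precedent for our size bound comes from reconstruction theory. The *$t$-deck* of a graph is the multiset of its induced subgraphs of order $t$. Spinoza & West (2019) show that $2C_\ell$ and $C_{2\ell}$ have equal $t$-decks for $t<\ell$. Adding a universal node yields separations at radius one with $2t+O(1)$ nodes. Nýdl (1992) shows that, for every $q<1$, there are arbitrarily large non-isomorphic $n$-node graphs with equal $\lfloor qn\rfloor$-decks. Thus the possibility of a ratio tending to one for plain decks is due to Nýdl. Our examples also withstand rooting, distance labels and iterated recolouring, and they have an exact threshold for every $t$.

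We use several existing ideas. Parity twists come from Cai et al. (1992), here in the form of Fürer (2001). The accompanying pebble strategy is standard (Dawar & Richerby, 2007). We claim no novelty for hiding the parity of a permutation from subgraphs; Ivanov (2026), for example, does so to obtain many common vertex-deleted subgraphs. Our sorters are versions of the subset branching program for the determinant (Nisan, 1991).

## 3 NEIGHBOURHOOD WL PROFILES

Input graphs are finite, simple and uncoloured. We write $\mathbb N=\{1,2,\dots\}$, $\rho$ for distance, and $N_d(u)=\{v:\rho(u,v)\le d\}$. Starting from a constant colouring, $\mathcal N(t,d)$-WL iterates

$$\varsigma^{l+1}(u)=\mathrm{HASH}\big(\varsigma^l(u),\,R_{t,d}(u;\varsigma^l)\big)$$

with an injective hash function. The *record* $R_{t,d}(u;\lambda)$ is the multiset of $\lambda$-coloured isomorphism types and positional types of the subgraphs $G[S]$, for $S\subseteq N_d(u)$ with $1\le |S|\le t$. Two graphs are *distinguished* if their colour multisets differ in some round. We include all orders up to $t$, as in Equation 4 of Wang et al., so that records do not become empty in small neighbourhoods. Proofs are in Appendix A.

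**Versions.** Wang et al. allow different positional types, and allow either all subgraphs or only connected ones. We cover these choices through two extremes.

- The *fine* record uses all sets $S$ and labels each $v\in S$ by $(\lambda(v),\rho(u,v))$.
- The *coarse* record uses only connected sets $S$. It stores their coloured type and the least $r\ge1$ with $S\subseteq N_r(u)$.

Our constructions work for every record that is determined by the fine record and determines the coarse one. By induction on rounds, it suffices to prove failure for the fine test and success for the coarse test.

### 3.1 A Sharp Hierarchy of Expressivity

The *profile* of a pair $(G,H)$ is the set of $(t,d)\in\mathbb N^2$ for which $\mathcal N(t,d)$-WL distinguishes it. For a fixed choice of positional types, profiles are upward closed in the coordinatewise order. The profile of a non-isomorphic pair is nonempty, since large parameters reveal entire components. The converse also holds.

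**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $U\subseteq\mathbb N^2$ be nonempty and upward closed, with minimal elements $(t_1,d_1),\dots,(t_s,d_s)$. Then $U$ is the profile of a pair of connected graphs of the same order*

$$n\le\sum_{i=1}^s\Big(t_i+3d_i+\frac{C\,t_i}{\log(t_i+1)}\Big).$$

**Strictness of the hierarchy.** Already $s=1$ strengthens both strictness statements of Wang et al. One pair is distinguished at $(t,d)$, defeats order $t-1$ at every radius, and defeats radius $d-1$ at every order.

**Size of separating graphs.** Orders $t-1$ and $t$ give identical records on graphs with fewer than $t$ nodes. The same holds for radii $d-1$ and $d$ on graphs with fewer than $d$ nodes. Theorem 3.1 therefore gives the following.

**Corollary 3.2.** *For $t\ge2$, let $n(t,d)$ be the least order of a pair with profile $\{(t',d'):t'\ge t,\ d'\ge d\}$. Then*

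$$\max\{t,d\}\le n(t,d)\le t+3d+O(t/\log t).$$

*If $d=o(t)$, the least order of a pair separating $\mathcal N(t,d)$-WL from $\mathcal N(t-1,d)$-WL is $(1+o(1))t$.*

Hence, for fixed $d$, the hierarchy has $n-O(n/\log n)$ distinct levels on graphs with at most $n$ nodes. In contrast, $k$-WL identifies all such graphs for some $k\le0.15n+o(n)$ (Schneider & Schweitzer, 2024).

*Remark.* Our proof does not use the original separating examples, some of which need adjustment. For instance, Wang et al. use the cones over $2C_6$ and $C_{12}$ to separate orders 4 and 5. The two rims have equal decks up to order 5, and all rim nodes have isomorphic rooted neighbourhoods. So $\mathcal N(5,1)$-WL does not distinguish these cones.

### 3.2 Indispensable Connected Subgraphs

Theorem 3.7 of Wang et al. states that disconnected subgraphs can be discarded. We show that no further type of order $t$ can be. For a family $\mathcal F$ of connected isomorphism types of order $t$, let $\mathcal N_{\mathcal F}(t,d)$-WL record only subgraphs that have order less than $t$ or belong to $\mathcal F$.

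**Theorem 3.3.** *For every connected graph $F$ of order $t\ge2$, there is a pair of connected graphs such that, for all $\mathcal F$ and $d$, the test $\mathcal N_{\mathcal F}(t,d)$-WL distinguishes the pair if and only if $F\in\mathcal F$.*

At each radius these tests are therefore ordered exactly by inclusion of $\mathcal F$. The step from $t-1$ to $t$ splits into $2^{t^2/2-O(t\log t)}$ strict steps.

### 3.3 Exact Connections to the $k$-WL Hierarchy

We use the indexing in which 2-WL is equivalent to 1-WL. The *WL threshold* of a non-isomorphic pair is the least $k\ge2$ for which $k$-WL distinguishes it.

**Theorem 3.4.** *Let $U\subseteq\mathbb N^2$ be nonempty and upward closed, and let $t_{\min}$ be the least first coordinate in $U$. A pair with profile $U$ and WL threshold $\kappa$ exists if and only if*

- *$U=\mathbb N^2$ and $\kappa=2$, or*
- *$U\ne\mathbb N^2$ and $3\le\kappa\le\max\{3,t_{\min}+1\}$.*

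*The graphs can be chosen connected.*

In particular, for $(t,d)\neq(1,1)$, $k$-WL subsumes $\mathcal N(t,d)$-WL exactly when $k\ge\max\{3,t+1\}$. No level of $\mathcal N$-WL subsumes 3-WL.

## 4 CONSEQUENCES FOR GRAPH NEIGHBOURHOOD NEURAL NETWORKS

A layer of the network G3N-$(t,d)$ of Wang et al. computes a function of a node's embedding and its fine record. On the pair in Theorem 3.1, every such network with $(t,d)\notin U$ therefore returns equal graph embeddings, whatever its width, depth and weights. In particular, there are $n$-node pairs on which G3N fails at every radius, even when it aggregates all subgraphs of order up to $n-O(n/\log n)$.

## 5 CONCLUSIONS

Every monotone trade-off between order and radius occurs, and order $t$ becomes necessary on graphs with only $(1+o(1))t$ nodes. Some quantitative questions remain. We have not shown that the coefficient 3, the error term $t/\log t$, or the sum over minimal elements is optimal. The size bound of Theorem 3.1 is not claimed for Theorems 3.3 and 3.4.

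## REFERENCES

P. Barceló, F. Geerts, J. Reutter, and M. Ryschkov. Graph neural networks with local graph parameters. *NeurIPS*, 2021.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.

J. Feng, Y. Chen, F. Li, A. Sarkar, and M. Zhang. How powerful are K-hop message passing graph neural networks. *NeurIPS*, 2022.

M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.

M. Grohe. The logic of graph neural networks. *LICS*, 2021.

L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129:1–19, 1996.

S. Ivanov. Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards. arXiv:2608.11930, 2026.

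H. Luo and J. Virtema. Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409, 2026.

N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.

V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Mathematics*, 108:373–377, 1992.

P. A. Papp and R. Wattenhofer. A theoretical comparison of graph neural network extensions. *ICML*, 2022.

T. Schneider and P. Schweitzer. An upper bound on the Weisfeiler-Leman dimension. arXiv:2403.12581, 2024.

H. Spinoza and D. B. West. Reconstruction from the deck of $k$-vertex induced subgraphs. *Journal of Graph Theory*, 90:497–522, 2019.

Q. Wang, D. Chen, A. Wijesinghe, S. Li, and M. Farhan. $\mathcal N$-WL: A new hierarchy of expressivity for graph neural networks. *ICLR*, 2023.

## A PROOFS OF THEOREMS

### A.1 Criteria for Failure and Success

Throughout this subsection, $G$ and $H$ have the same node set $V$.

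**Lemma 1.** *Let $\lambda$ colour $V$. Suppose that the fine record $R_{t,d}(u;\lambda)$ depends only on $\lambda(u)$, and is the same in $G$ and $H$. Then the fine test does not distinguish the graphs. This also holds for records restricted to a set of uncoloured isomorphism types.*

*Proof.* Suppose that $\varsigma^l=g_l\circ\lambda$ on both graphs, for a common function $g_l$. Applying $g_l$ to the colours in $R_{t,d}(u;\lambda)$ gives $R_{t,d}(u;\varsigma^l)$. So $\varsigma^{l+1}$ is again a common function of $\lambda$. By induction the colour multisets always agree. ∎

**Lemma 2.** *Let $\lambda$ colour $V$, and suppose that:*

1. *in each graph, all nodes in non-singleton classes have a common neighbour;*
2. *if an edge of either graph joins two distinct classes, then in both graphs every node of either class has a neighbour in the other.*

*Then, for $u\ne v$, the distance $\rho(u,v)$ is determined by $\lambda(u)$, $\lambda(v)$ and whether $uv$ is an edge. The rule is the same in both graphs.*

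*Proof.* If neither class is a singleton, the distance is 1 or 2 according to adjacency. Otherwise assume that $\{v\}$ is a class. Both graphs have the same quotient graph on the classes. By condition 2, each quotient path from the class of $u$ to $\{v\}$ lifts to a path from $u$ to $v$. Hence $\rho(u,v)$ equals the quotient distance. ∎

To prove success, run the coarse test on the disjoint union of $G$ and $H$ until its partition is stable. Call a union of stable classes *recognised*. A subset of $V$ stands for the union of its two copies. Nodes in one stable class have equal records, so the following sets are recognised.

- **(R1)** Boolean combinations of recognised sets.
- **(R2)** The nodes with exactly $j$ members of $Y$ within distance $r$, where $Y$ is recognised and $r\le d$. With (R1), this includes the nodes with exactly $j$ neighbours in $Y$.
- **(R3)** The nodes $u$ for which $N_1(u)$ contains an induced copy of a given connected graph of order at most $t$, with each of its nodes in a prescribed recognised set.

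If a recognised set meets exactly one of the graphs, they are distinguished.

Given disjoint nonempty node sets $C_1,\dots,C_q$, a *frame* consists of the following $2q+5$ new nodes:

- a hub $a$ adjacent to all nodes of all $C_j$;
- a path $z_1\cdots z_q$, with $z_j$ adjacent to all of $C_j$;
- three leaves at $a$, two at $z_1$, and one at every other $z_j$.

**Lemma 3.** *If $G$ and $H$ carry the same frame and have no other leaves, then rules (R1) and (R2) with $r=1$ recognise the hub, every $z_j$ and every $C_j$.*

*Proof.* The leaves are recognised by degree. Counting adjacent leaves identifies $a$, $z_1$ and the set of all $z_j$. Following the path identifies each $z_j$ in turn. Finally, $C_j$ is the set of common neighbours of $a$ and $z_j$. ∎

### A.2 Locks and Relays

A *$t$-lock* is a pair of graphs $A_0,A_1$ on one node set, with a common partition into colour classes. Three distinct classes are named $P,J_0,J_1$. We require the following.

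- **(L1)** In each graph, the class-preserving automorphisms are transitive on every class.
- **(L2)** The graphs have equal multisets of coloured induced subgraphs of each order at most $t$.
- **(L3)** There is a connected coloured graph $F$ of order $t$, not using colour $P$, that is induced in the neighbourhood of some node of $P$ in $A_0$, and of no node of $P$ in $A_1$.
- **(L4)** Some isomorphism $A_0\to A_1$ exchanges $J_0$ with $J_1$ and preserves the other classes.

For a 1-lock, take three singleton classes and let the only edge of $A_\varepsilon$ join $P$ to $J_\varepsilon$.

Recall the bijective $k$-pebble game. In each round Spoiler lifts one of $k$ pebble pairs, Duplicator chooses a bijection between the graphs, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

**Lemma 4.** *For $3\le\kappa\le t+1$ there is a $t$-lock such that:*

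1. *a first-order sentence with $\kappa$ variables and predicates for the classes separates $A_0$ from $A_1$;*
2. *Duplicator wins the bijective $(\kappa-1)$-pebble game using class-preserving bijections.*

*Proof.* Subdivide one edge of $K_\kappa$ to obtain a graph $K$ of order $t+1$. Choose distinct nodes $p,j$ and an edge $e_0$ at $j$. Write $E(v)$ for the set of edges at $v$.

The *fibre* of $v$ consists of the pairs $(v,f)$ with $f\in\mathbb F_2^{E(v)}$, where $f$ must have even weight unless $v=j$. Each fibre is a class, except that the fibre of $j$ splits into its even part $J_0$ and its odd part $J_1$. Let $P$ be the fibre of $p$.

For $X\subseteq E(K)$, define $A(X)$ by joining $(u,f)$ to $(v,g)$ when

$$uv\in E(K)\quad\text{and}\quad f(uv)+g(uv)=\mathbf 1_X(uv).$$

Also join $P$ completely to the fibres of the nodes $v\ne p$ not adjacent to $p$. Put $A_0=A(\emptyset)$ and $A_1=A(\{e_0\})$.

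For distinct $e,e'\in E(v)$, a *move at $v$* adds $\mathbf 1_{\{e,e'\}}$ to every vector in the fibre of $v$. It is a class-preserving isomorphism $A(X)\to A(X\triangle\{e,e'\})$.

*(L1).* As $K$ is 2-connected, any two edges $e,e'$ at $v$ lie on a cycle. The moves around this cycle compose to an automorphism that adds $\mathbf 1_{\{e,e'\}}$ at $v$. These vectors generate all even vectors.

*(L2).* Order the fibres. A set of at most $t$ nodes misses one; group the sets by the first fibre they miss, say that of $v$. Moves give $A_1\cong A(\{e\})$ for an edge $e$ at $v$, and $A(\{e\})$ agrees with $A_0$ outside that fibre. The resulting class-preserving map permutes the sets in the group and matches their coloured types.

*(L3).* Call a choice of one node $(v,f_v)$ per fibre *consistent* if it uses $J_0$ and the chosen nodes are adjacent along every edge of $K$. The zero vectors are consistent in $A_0$. No choice is consistent in $A_1$: all $f_v$ are even, so summing the edge equations would give $0=1$. Take $F$ to be induced in $A_0$ by the zero vectors outside $P$. It is a coloured copy of the connected graph $K-p$, and it lies in the neighbourhood of $(p,0)$. Any copy in the neighbourhood of a node of $P$ gives a consistent choice.

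*(L4).* Add $\mathbf 1_{\{e_0\}}$ in the fibre of $j$.

*Assertion 1.* Express the existence of a consistent choice. Use $\kappa$ variables for the original nodes of $K_\kappa$. The subdivided edge is expressed by a path formula that reuses three variables.

*Assertion 2.* Partition $K$ into $\kappa$ connected, pairwise adjacent parts. A part is *free* if its fibres carry no pebble. Duplicator maintains a class-preserving isomorphism $\theta:A(\{e\})\to A_1$ respecting the pebbles, where $e$ joins two parts and at least one of them, $Q$, is free. Moves provide such a map initially. Since $A_0$ and $A(\{e\})$ differ only between the two fibres at $e$, the pebbles form a partial isomorphism from $A_0$ to $A_1$.

After a pair is lifted, at most $\kappa-2$ pairs remain, so there is another free part $Q'$. Moves at nodes of $Q$ replace $e$ by an edge between $Q$ and $Q'$, without changing $\theta$ on pebbled nodes. Duplicator plays the resulting bijection. At least one of $Q,Q'$ stays free. ∎

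The locks above have more than $2t$ nodes. The next construction forces a detecting subgraph to contain almost the whole lock.

**Lemma 5.** *For every $t\ge1$ there is a $t$-lock with $t+O(t/\log(t+1))$ nodes and $O(t/\log(t+1))$ classes.*

*Proof.* For $t<16$, use the preceding locks. Otherwise put $m=\lfloor\frac12\log_2t\rfloor\ge2$ and write

$$t-2m-1=(m-1)L+h,\qquad 0\le h<m-1.$$

Then $L\ge1$, because $t\ge4^m\ge3m$. With $\ell=2m+h+2$, we have

$$t+1=\ell+(m-1)L. \tag{1}$$

**Construction.** First define a signed graph with $\ell$ layers, in the following cyclic order:

1. the layer $\{j_0,j_1\}$;
2. the $m$ layers of a first *sorter*;
3. the $m$ layers of a second sorter;
4. $h$ padding layers, each with one node;
5. the layer $\{p\}$.

Layer $k$ of a sorter consists of the pairs $(X,i)$ with $i\in X\subseteq[m]$ and $|X|=k$. We call $i$ the *index*. For $i'\notin X$, join $(X,i)$ to $(X\cup\{i'\},i')$ with sign

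$$(-1)^{|\{x\in X\,:\,x>i'\}|}.$$

The indices along a path with one node in each layer of a sorter spell a permutation of $[m]$. The product of the edge signs is the sign of that permutation.

Join all other cyclically consecutive layers completely. These edges have sign $+1$, except that $pj_b$ has sign $(-1)^{b+\varepsilon}$.

The graph $A_\varepsilon$ has two *ring nodes* $(\beta,\eta)$, $\eta=\pm1$, for every node $\beta$ of the signed graph. Join $(\beta,\eta)$ to $(\beta',\eta')$ if $\beta\beta'$ is an edge of sign $\eta\eta'$. Add $m$ paths $w_{i,1}\cdots w_{i,L}$, called *wires*. Join $w_{i,1}$ to all ring nodes of index $i$ in the first sorter, and $w_{i,L}$ to all those in the second.

Let $P=\{(p,\pm1)\}$ and $J_b=\{(j_b,\pm1)\}$. Join $P$ to all wire nodes, and to all ring nodes outside its own layer and the two neighbouring layers. The remaining classes are the other ring layers and the wire layers $\{w_{i,k}:i\in[m]\}$.

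There are $O(m2^m)=O(\sqrt t\log t)$ ring nodes and $mL\le t+t/(m-1)$ wire nodes. There are $\ell+1+L=O(t/\log t)$ classes. This gives the size bounds.

**Symmetries of a sorter.** For $\pi\in S_m$, put

$$\sigma_\pi(X)=(-1)^{|\{(x,x')\in X^2\,:\,x<x',\ \pi x>\pi x'\}|},\qquad \hat\pi\big((X,i),\eta\big)=\big((\pi X,\pi i),\ \eta\,\sigma_\pi(X)\big).$$

The pair $\{x,i'\}$ is inverted by $\pi$ precisely when exactly one of $x>i'$ and $\pi x>\pi i'$ holds. So applying $\pi$ multiplies the sign of a sorter edge by $\sigma_\pi(X)\sigma_\pi(X\cup\{i'\})$. Hence $\hat\pi$ preserves adjacency within the sorter. It leaves $\eta$ unchanged in the first layer and multiplies it by $\operatorname{sgn}\pi$ in the last.

*(L1).* Apply $\hat\pi$ to both sorters and $\pi$ to the wires. In addition, multiply $\eta$ by $\operatorname{sgn}\pi$ throughout the second sorter. The multipliers agree where the sorters meet and equal $+1$ at their outer ends, so this is an automorphism. Negating every $\eta$ is another. Together they are transitive on every class.

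*(L2).* Let $|S|\le t$. There are two cases.

- *$S$ misses a ring layer,* where $J_0\cup J_1$ counts as one layer. Let $\Lambda$ be the first such layer in the listed order. Negate $\eta$ in all earlier layers. This is an isomorphism $A_0-\Lambda\to A_1-\Lambda$: the edges $pj_b$ are deleted or change sign, and every other remaining edge keeps its sign.

- *$S$ meets every ring layer.* By (1), it has fewer than $(m-1)L$ wire nodes, so it misses two nodes of some wire layer. Let $k$ be the first such layer, let $i,i'$ be the two least missing indices there, and let $\tau=(i\ i')$. Apply $\tau$ to the wire layers after $k$, apply $\hat\tau$ to the second sorter, and negate $\eta$ in the padding layers and in $P$. Adjacencies at wire nodes are preserved except at $w_{i,k}$ and $w_{i',k}$. As $\operatorname{sgn}\tau=-1$, the only ring signs that change are those of $pj_0$ and $pj_1$. We obtain an isomorphism
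$$A_0-\{w_{i,k},w_{i',k}\}\to A_1-\{w_{i,k},w_{i',k}\}.$$

Each map is a class-preserving permutation of the node set, and the second fixes wire layers $1,\dots,k$ pointwise. Each therefore permutes the sets with the given datum $\Lambda$ or $(k,i,i')$. Together the maps give a bijection on sets of size at most $t$ that matches coloured types.

*(L3).* Take the ring nodes with $\eta=+1$ above $j_0$, above $([k],k)$ for $1\le k\le m$ in both sorters, and above the padding nodes. Add wires $1,\dots,m-1$. In $A_0$ these nodes induce a connected coloured graph $F$ in the neighbourhood of $(p,+1)$. It has order $t$ by (1).

Suppose that $A_1$ has a copy of $F$ in the neighbourhood of a node of $P$. With that node, its ring nodes form a cycle through all layers, using $J_0$. The signs of the underlying edges therefore multiply to $+1$.

Let $\pi,\pi'$ be the permutations spelled in the two sorters. Each wire of $F$ passes through the wire layers in order, so its image is a single wire. Its attachments force $\pi(k)=\pi'(k)$ for $k<m$, whence $\pi=\pi'$. Since $pj_0$ has sign $-1$, the product of the signs is $-\operatorname{sgn}\pi\operatorname{sgn}\pi'=-1$, a contradiction.

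*(L4).* Exchange $j_0$ and $j_1$. ∎

We next control the radius. For $d\ge2$, a *$d$-relay* has three strands indexed by $k\in\mathbb Z_3$, each with $d$ layers. The first layer of strand $k$ is $\{x_k^0,x_k^1\}$, the last is $\{y_k^0,y_k^1\}$, and the others are single nodes. Consecutive layers of a strand are completely joined. Add the *cross edges*

$$x_k^0x_{k+1}^1,\qquad y_k^0y_{k+1}^1\qquad(k\in\mathbb Z_3),$$

and one *cap* node adjacent to $Y=\{y_0^0,y_1^0,y_2^0\}$. The relay has $3d+7$ nodes. To *attach* it to disjoint sets $J_0,J_1$ of another graph, join each $x_k^b$ to all of $J_b$.

**Lemma 6.** *Let $G$ be obtained by attaching a $d$-relay.*

1. *Each $x_k^0$ has three nodes of $Y$ within distance $d$, and each $x_k^1$ has two.*
2. *Let $G'$ arise by replacing the edges $x_k^0x_{k+1}^1$ with $x_k^0x_{k-1}^1$. Then $\mathcal N(t,d')$-WL does not distinguish $G$ from $G'$ for any $t$ and any $d'<d$.*

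*Proof.* Give each strand node its layer number as its *level*. Give the cap level $d+1$, and nodes outside the relay level 0. An edge changes the level by at most one.

*Assertion 1.* A path of length at most $d$ from level 1 to level $d$ never descends. It uses at most one cross edge, as its first or last step. From $x_k^0$, such paths reach $y_k^0$, $y_{k+1}^0$ and $y_{k-1}^0$. From $x_k^1$, the only members of $Y$ they reach are $y_k^0$ and $y_{k-1}^0$.

*Assertion 2.* The rotation $k\mapsto k+1$, fixing all nodes outside the strands, is an automorphism of both graphs. Colour nodes by its orbits. By Lemma 1, it suffices to match the $(d-1)$-hop neighbourhoods of each node $u$ in the two graphs by a colour-preserving isomorphism fixing $u$.

If $u$ lies in layer $j$ of strand $i$, put $r=d+1-j$. If $u$ has level 0, put $(i,r)=(0,d)$. If $u$ is the cap, put $(i,r)=(0,1)$. Let $D$ consist of layer $r$ of the two strands other than $i$.

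In both graphs, $D$ is at distance at least $d$ from $u$. For level 0 and the cap, this follows by comparing levels. Otherwise a path to $D$ first leaves strand $i$ from layer 1 or from layer $d$. Its length is then at least, respectively,

$$(j-1)+1+(r-1)=d\qquad\text{or}\qquad(d-j)+1+(d-r)=d.$$

Apply $k\mapsto2i-k$ in layers $1,\dots,r-1$, and fix all other nodes. This map fixes $u$ and preserves colours. If $r\ge2$, it reverses the cross edges in layer 1, and every other edge it fails to preserve meets $D$. If $r=1$, it is the identity, and every cross edge in layer 1 meets $D$. In either case it is an isomorphism $G-D\to G'-D$, and so restricts to the required map. ∎

### A.3 Proof for the Sharp Hierarchy (Theorem 3.1)

*Proof.* For each $i$, choose a $t_i$-lock $(A_0^i,A_1^i)$ from Lemma 5. For $\boldsymbol\varepsilon\in\{0,1\}^s$, construct $G(\boldsymbol\varepsilon)$ as follows.

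1. Take the disjoint union of the graphs $A^i_{\varepsilon_i}$.
2. If $d_i\ge2$, attach a $d_i$-relay to the classes $J_0^i,J_1^i$.
3. Add one frame for all lock classes. When $d_i\ge2$, treat $J_0^i\cup J_1^i$ as a single framed set.

These graphs are connected, have no leaves outside the frame, and satisfy the stated size bound. We show that $G=G(0,\dots,0)$ and $H=G(1,\dots,1)$ have profile $U$. The argument uses only (L1)–(L4).

**Success inside $U$.** Suppose that $t\ge t_i$ and $d\ge d_i$. Lemma 3 recognises all framed sets. If $d_i=1$, these include all classes of lock $i$.

If $d_i\ge2$, the first layer of relay $i$ consists of the neighbours of $J_0^i\cup J_1^i$ outside the locks and the frame. Successive neighbourhoods recognise its later layers, then the cap, and then $Y$. By Lemma 6(1) and (R2), the set of nodes $x_k^0$ is recognised. Its neighbours in the lock form $J_0^i$. So again all classes of lock $i$ are recognised.

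So far only subgraphs of order one were used. Now apply (R3) to the graph $F$ in (L3), and intersect the resulting set with the class $P$ of lock $i$. This recognised set meets $G$ and misses $H$.

**Failure outside $U$.** Suppose that $(t,d)\notin U$. For every $i$, we have $t<t_i$ or $d<d_i$. Indistinguishability is transitive, so it suffices to consider two graphs that differ only in $\varepsilon_i$.

*Case $t<t_i$.* Let $\lambda$ use the classes of lock $i$, and give every other node its own colour. Each outside node is adjacent to all or none of each lock class. The automorphisms in (L1) therefore extend by the identity, and (L2) extends to the entire $\lambda$-coloured graphs.

As $t_i\ge2$, the same pairs of classes are joined in both graphs. Transitivity and the hub now verify the hypotheses of Lemma 2.

Fix a class $C$ and add up the fine records of its nodes. This counts pairs $(u,S)$ with $u\in C$, $S\subseteq N_d(u)$ and $1\le|S|\le t$, by labelled type. Group the pairs by $T=S\cup\{u\}$. By Lemma 2, the contribution of $T$ depends only on its coloured isomorphism type. Since $|T|\le t+1\le t_i$, the sums agree in the two graphs. By transitivity, each sum is $|C|$ times the record of any node of $C$. Lemma 1 applies.

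*Case $d<d_i$.* Start from the graph with $\varepsilon_i=0$. Apply the isomorphism (L4) to lock $i$, and exchange $x_k^0$ with $x_k^1$ in its relay for every $k$. The frame is preserved because it treats $J_0^i\cup J_1^i$ as one set. The result is the graph with $\varepsilon_i=1$, except that the cross edges in the first layer of relay $i$ are reversed. By Lemma 6(2), the test cannot detect this reversal. ∎

### A.4 Proof for Indispensable Connected Subgraphs (Theorem 3.3)

*Proof.* Let $V(F)=[t]$. Let $E\subseteq\mathbb F_2^t$ be the subspace of even vectors, and let $e_x$ denote the $x$-th unit vector.

A *block* has the classes $C_x=E\times\{x\}$ for $x\in[t]$, and one further class $B=\mathbb F_2^t$. Join $(g,x)$ to $(g,y)$ when $xy$ is an edge of $F$. Join $b\in B$ to $(g,x)$ when $b_x=g_x$.

To form $G_\varepsilon$, take two blocks. Join $b$ in the first to $b'$ in the second when their weights sum to $\varepsilon$ modulo 2. Then frame the $2t+2$ classes.

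**Success when $F\in\mathcal F$.** Rules (R1) and (R2) remain valid because $t\ge2$, and (R3) is valid for $F$. All classes are recognised by Lemma 3. Since $F$ is connected, a copy of $F$ with each $x$ placed in $C_x$ uses a single $g\in E$. Such a copy lies in the neighbourhood of $b$ exactly when $b=g$. So the even vectors of each class $B$ are recognised. Those of the first block have neighbours among those of the second in $G_0$, but not in $G_1$.

**Failure when $F\notin\mathcal F$.** Colour by the classes, with singleton colours on the frame. The hypotheses of Lemma 2 hold. Translating all $g$ and $b$ in one block by an even vector is an automorphism of both graphs.

Fix a block. A connected set of at most $t$ nodes meeting all its classes $C_x$ induces $F$. Every recorded set therefore misses some $C_x$. Group the recorded sets by the least such $x$.

Define $\theta_x$ on this block by

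$$b\mapsto b+e_1,\qquad(g,y)\mapsto(g+e_1+e_x,\ y),$$

and let it fix all other nodes. It preserves classes and is an isomorphism $G_0-C_x\to G_1-C_x$. Applying $\theta_x$ to the group indexed by $x$ gives a bijection between the sets of recorded types in the two graphs.

All $\theta_x$ fix each node $u$ outside the block. By Lemma 2, the bijection also preserves distances from $u$, so $u$ has equal records in $G_0$ and $G_1$. Every node lies outside one of the blocks, so this holds for every node.

Likewise, all $\theta_x$ send $b$ to $b+e_1$. The record of $b$ in $G_0$ thus equals that of $b+e_1$ in $G_1$. Together with the even translations, these equalities show that records depend only on classes. Lemma 1 finishes the proof. ∎

### A.5 Proof for Connections to the $k$-WL Hierarchy (Theorem 3.4)

Let $\mathsf C^k$ be first-order logic with counting quantifiers and $k$ variables. For $k\ge2$, the test $k$-WL distinguishes two graphs exactly when a sentence of $\mathsf C^k$ does (Cai et al., 1992; see Grohe, 2021, for the indexing). For graphs of equal order, this happens exactly when Spoiler wins the bijective $k$-pebble game (Hella, 1996). The next lemma is a routine simulation.

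**Lemma 7.** *Let $k=\max\{3,t+1\}$. On any fixed pair of graphs, each colour in each round of the fine $\mathcal N(t,d)$-WL test is defined by a $\mathsf C^k$ formula with one free variable.*

*Proof.* We use induction on rounds. Each condition $\rho(u,v)=r$ is expressible with three variables. Hence the statement that $(v_1,\dots,v_q)$, with $q\le t$, enumerates a given labelled type around $u$ needs at most $k$ variables. The number of such tuples is the multiplicity of the type in the record, times its number of automorphisms.

Exact counts of tuples need no extra variables. Recursively specify, for each $j$, how many values of $v_1$ have exactly $j$ completions, and take a finite disjunction over the distributions with the required total. Only finitely many types occur in the pair. A finite conjunction therefore specifies the record and the previous colour. ∎

*Proof of Theorem 3.4.* Both extreme versions of $\mathcal N(1,1)$-WL are ordinary colour refinement. Hence $\kappa=2$ exactly when $U=\mathbb N^2$. Lemma 7 gives $\kappa\le\max\{3,t_{\min}+1\}$. This proves necessity.

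For sufficiency, the case $U=\mathbb N^2$ follows from Theorem 3.1. Otherwise the hypothesis gives $\kappa\le t_i+1$ whenever $t_i\ge2$. Repeat the construction of Section A.3, using the locks of Lemma 4 with parameter $\kappa$ when $t_i\ge2$, and the 1-lock when $t_i=1$. The resulting connected graphs have profile $U$.

*The threshold is at most $\kappa$.* If $t_1=1$, Lemma 7 shows that 3-WL distinguishes the graphs. Otherwise, recall from Section A.3 that $\mathcal N(1,d_1)$-WL recognises all classes of the first lock. By Lemma 7 they are definable in $\mathsf C^3$. Substitute these definitions into the sentence of Lemma 4(1), whose quantifiers range over lock classes. This gives a separating sentence of $\mathsf C^\kappa$.

*The threshold is at least $\kappa$.* For $\kappa=3$, this follows from $(1,1)\notin U$. For $\kappa\ge4$, every lock comes from Lemma 4. In the game with $\kappa-1$ pebble pairs, Duplicator follows the strategy of Lemma 4(2) in each lock and uses the identity elsewhere. Her bijections preserve classes, and adjacency between a lock node and a node outside its lock depends only on the class of the former. The pebbles therefore always define a partial isomorphism, so $(\kappa-1)$-WL does not distinguish the graphs. ∎
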